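\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ps}{\pi_{\mathrm{safe}}}
\newcommand{\pp}{\pi_{\mathrm{perf}}}

\begin{document}

\title{A Short Proof of the Sample Complexity Bound for Lexicographic Offline Safe Reinforcement Learning}
\author{Claude}
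\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of the LexiSafe paper of Yang et al.\ states that $\tilde{\cO}(T^4\cC d_\theta L/\epsilon^2)$ offline transitions suffice to learn a policy that is safe and optimal up to $\epsilon$. Here $T$ is the effective horizon, $\cC$ is the concentrability coefficient, and the networks have $d_\theta$ parameters and $L$ layers. A one-state example shows that the statement is false for LexiSafe's own policy extraction at any fixed temperature, so the learner has to be changed. We prove the bound for a pessimistic two-phase learner, with no loss in any of these parameters. We do not assume Bellman completeness, strict feasibility or knowledge of the behavior policy, and only the optimal policy needs to be covered. The proof consists of a perturbation of one policy, a sum-of-squares identity and a standard symmetrization. The guarantee is statistical, and we do not claim that the learner is computationally efficient.
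\end{abstract}

\section{Introduction}
In offline safe reinforcement learning (RL), an agent uses a fixed dataset to find a high-reward policy whose expected cost stays within a budget. Since the policy cannot be tried out before deployment, one wants to know how much data makes it trustworthy. Yang et al.~\cite{lexisafe} study this question for LexiSafe, which treats cost first and reward second. They assume that the data cover the relevant policies and that the critic networks represent the Q-function of every policy. Their Theorem~3 asserts the sample complexity
\begin{equation}\label{eq:rate}
N=\tilde{\cO}\Big(\frac{T^4d_\theta L}{\epsilon^2}\max\{c_m^2\cC_{safe},\,r_m^2\cC_{perf}\}\Big),
\end{equation}
where $c_m$ and $r_m$ bound the cost and the reward.

The argument in~\cite{lexisafe} passes through a uniform bound on the critic's error, and three of its steps fail. It bounds the supremum of a Bellman residual by its root mean square, which coverage does not permit. It identifies the sampled squared residual with the true one, although their means differ by a conditional variance. It also drops the estimated advantage of the extracted policy. Proposition~\ref{prop:false} shows that the conclusion itself fails for that policy. The usual remedies add hypotheses (Table~\ref{tab:compare}). We therefore ask: \textit{do the realizability and coverage assumptions of~\cite{lexisafe} already give the rate~\eqref{eq:rate}, and is there a short reason?}

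\noindent\textbf{Contributions.}
(1) We show that the theorem cannot be proved for the policies defined in~\cite{lexisafe}.
(2) We prove~\eqref{eq:rate} for a lexicographic learner with the same critic and actor classes (Theorem~\ref{thm:main}). Section~\ref{sec:prelim} fixes the conventions that~\cite{lexisafe} leaves open.
(3) We give a short argument that never bounds the distance from a critic to the true Q-function. For each critic it exhibits one test statistic whose mean controls both its own second moment and the error in the predicted return. The only results we import are standard capacity bounds for networks.

\begin{table}[t]
\caption{What each analysis uses besides coverage and realizable values and policies.}
\label{tab:compare}
\centering
\begin{tabular}{lcl}
\toprule
\textbf{Work} & \textbf{Costs} & \textbf{Structure used}\\
\midrule
\cite{le} & yes & small inherent Bellman error\\
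\cite{hong} & yes & realizable density ratios\\
\cite{xie} & no & Bellman completeness\\
\cite{tkachuk24,tkachuk25} & no & linear features, whole trajectories\\
Theorem~\ref{thm:main} & yes & transitions drawn from $d^{\pi_\beta}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\noindent\textbf{Offline safe RL.}
Le et al.~\cite{le} combine fitted Q-iteration with a Lagrangian game, and their bounds contain the inherent Bellman error. Hong et al.~\cite{hong} avoid that term by assuming a class of density ratios. Our learner follows two ideas from unconstrained RL: pessimism over the set of plausible critics, from Xie et al.~\cite{xie}, and the definition of that set by test functions, from Zanette and Wainwright~\cite{zanette}.

\noindent\textbf{All-policy realizability.}
Foster et al.~\cite{foster} show that realizability and coverage are insufficient for general data distributions. Their hard distributions are not the discounted occupancy of a policy, so our result does not conflict with theirs. The work closest to ours begins with Weisz et al.~\cite{weisz}, who found that linear Q-functions for all policies yield a linear MDP once one skips the states where the action hardly matters. Tkachuk et al.~\cite{tkachuk24,tkachuk25} use this offline by following the behavior policy at those states. They obtain a bound of $\tilde{\cO}(\cC^3H^7d^3/\epsilon^2)$ trajectories for horizon $H$ and $d$ features. See~\cite{zheng,switch} for later work with linear features and trajectories, on computational efficiency and on coverage of the target policy alone.

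Lemma~\ref{lem:four} is an exact, feature-free form of the observation of Weisz et al., and our tie-breaking rule is the device of Tkachuk et al. We do not need their thresholds, optimal designs or stagewise confidence sets. We know of no earlier valid proof of~\eqref{eq:rate} in the present setting.

\noindent\textbf{Analytical tools.}
Identity~\eqref{eq:squares} adapts the Dirichlet-form identity for temporal difference learning~\cite{ollivier,liu}. Control variates built from a balance equation are classical in simulation~\cite{henderson}. Lemma~\ref{lem:dev} is an offset symmetrization in the manner of~\cite{liang}.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\noindent\textbf{Offline safe RL.}
The state and action spaces $\cS,\cA$ are finite, as in~\cite[Def.~2]{lexisafe}. None of our bounds depends on $|\cS|$. The transition kernel $P$, the reward $r$ and the cost $c$ are unknown, and each $\nu\in\{r,c\}$ maps $\cS\times\cA$ to $[0,\nu_m]$. The discount $\gamma\in[0,1)$ and the initial distribution $d_0$ are given. Put $T=1/(1-\gamma)$, and let $\E_0$ denote expectation under $d_0$.

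Policies are stationary. We write
\begin{align*}
f(s,\pi)&=\textstyle\sum_a\pi(a|s)f(s,a),\\
(Pv)(s,a)&=\textstyle\sum_{s'}P(s'|s,a)v(s').
\end{align*}
The function $Q^\pi_\nu$ is the unique solution of $Q=\nu+\gamma P[Q(\cdot,\pi)]$. Set $V_\nu^\pi=Q^\pi_\nu(\cdot,\pi)$ and $J^\pi_\nu=\E_0V^\pi_\nu$. The occupancy of $\pi$ is
\[
d^\pi(s,a)=(1-\gamma)\textstyle\sum_{t\ge0}\gamma^t\Pr_\pi(s_t=s,a_t=a).
\]
Let $\E_\pi$ denote expectation over $(s,a)\sim d^\pi$ and $s'\sim P(\cdot|s,a)$. Then $J^\pi_\nu=T\,\E_\pi\nu$, and telescoping gives the flow identity
\begin{equation}\label{eq:flow}
\E_\pi[g(s)-\gamma g(s')]=(1-\gamma)\E_0g
\end{equation}
for every $g:\cS\to\mathbb{R}$.

The dataset $\mathcal{D}$ consists of $N$ independent tuples $(s,a,s',r,c)$ with $(s,a)\sim d^{\pi_\beta}$, where the behavior policy $\pi_\beta$ is unknown. This is the sampling model implicit in the proof of~\cite[Lemma~1]{lexisafe}. We abbreviate $\E=\E_{\pi_\beta}$ and write $\Eh$ for the average over $\mathcal{D}$.

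\noindent\textbf{Lexicographic order.}
The benchmark is a solution $\pi^*$ of the following problem, which is assumed feasible:
\begin{equation}\label{eq:problem}
\max_\pi J_r^\pi\quad\text{s.t.}\quad J_c^\pi\le\kappa,\quad \E\,D_{KL}(\pi\|\pi_\beta)\le\varepsilon_{KL}.
\end{equation}

\begin{definition}\label{def:indiff}
A state $s$ is \emph{indifferent} if $Q_r^\pi(s,\cdot)$ and $Q_c^\pi(s,\cdot)$ are constant for every policy $\pi$. The set of such states is $I$.
\end{definition}

Replacing a policy by $\pi_\beta$ on $I$ changes none of its values, because the old Q-functions solve the new Bellman equations. It also cannot increase the KL term. We therefore break ties in~\eqref{eq:problem} so that
\begin{equation}\label{eq:tie}
\pi^*(\cdot|s)=\pi_\beta(\cdot|s)\qquad(s\in I).
\end{equation}
If~\eqref{eq:problem} has a unique solution, this holds automatically. The learner does not know $I$.

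\begin{assumption}\label{as:real}
The critic class $\cF_\nu$ consists of $[0,\nu_mT]$-valued functions and contains $Q^\pi_\nu$ for every policy $\pi$. The actor class $\Pi$ contains $\pi^*$. Each class is computed by a fixed ReLU architecture with input $(s,a)$, at most $d_\theta\ge2$ parameters and at most $L$ layers. The actor outputs probabilities or softmax logits.
\end{assumption}

\begin{assumption}\label{as:cover}
$d^{\pi^*}\le\cC\,d^{\pi_\beta}$ for some $\cC\ge1$.
\end{assumption}

The condition on the critics is that of~\cite{lexisafe}. The condition on the actor is not written there, but some such condition is needed for an actor to compete with $\pi^*$. ReLU networks have the capacity $\cO(d)$ used there, where
\[
d=d_\theta L\log d_\theta .
\]
Coverage is assumed in~\cite{lexisafe} for all policies under consideration, with constants $\cC_{safe}$ and $\cC_{perf}$ in the two phases. Since $\pi^*$ is a candidate in both phases, we may take $\cC\le\min\{\cC_{safe},\cC_{perf}\}$.

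\noindent\textbf{Implicit Q-learning.}
LexiSafe obtains its policies by maximizing a weighted log-likelihood $\Eh[w(s,a)\log\pi(a|s)]$. The weights are $w=e^{-\beta_cA^c}$ for safety and $w=e^{\beta_rA^r-\lambda A^c}$ for performance. Here $A^\nu$ is a critic in $\cF_\nu$ minus a function of the state. This step has a bias that more data do not remove.

\begin{proposition}\label{prop:false}
Fix $\gamma$ and $\beta_c,\beta_r\in[0,\beta]$, and put $p=1/(1+e^{\beta T})$. There are two instances satisfying Assumptions~\ref{as:real} and~\ref{as:cover} such that, for every $N$ and with probability at least $1/2$, the safety policy has cost at least $\kappa+Tp/2$ in the first, and the performance policy loses at least $Tp$ in the second. This holds however the critics and $\lambda$ are chosen.
\end{proposition}
\begin{proof}
Take one state, $\cA=\{0,1\}$, $r(a)=a$, $r_m=c_m=1$, uniform $\pi_\beta$, $\varepsilon_{KL}=\log2$ and $\kappa=Tp/2$. Every policy is covered with $\cC=2$ and meets the KL constraint. All policies and Q-functions are affine in $a$, so one-layer networks represent them. In the first instance let $c(a)=1-a$. In the second let $c=0$ and $\cF_c=\{0\}$. Action $1$ is optimal and has zero cost in both.

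In each case the relevant weights satisfy $w(1)\le e^{\beta T}w(0)$. If action $a$ occurs $n_a$ times, the maximizer is $\pi(a)\propto n_aw(a)$. With probability at least $1/2$ we have $n_0\ge n_1$, and then $\pi(0)\ge p$. The cost in the first instance and the loss in the second both equal $T\pi(0)$.
\end{proof}

\section{Proposed Method}
We keep the two phases, and replace weighted regression by a choice based on confidence bounds.

\noindent\textbf{Testing a critic.}
Let $\cQ_\nu$ be the set of $[0,\nu_mT]$-valued linear combinations of two members of $\cF_r$ and two members of $\cF_c$. Let $\cG$ be the family of sets
\[
\{s: f_r(s,\cdot)\text{ and }f_c(s,\cdot)\text{ are constant}\}
\]
with $f_r\in\cF_r$ and $f_c\in\cF_c$. Given $\pi\in\Pi$, $f\in\cF_\nu$, $q\in\cQ_\nu$ and $G\in\cG$, put $h=f-q$ and $g=\mathbf{1}_G\,h(\cdot,\pi)\,q(\cdot,\pi)$. Define
\begin{equation}\label{eq:Z}
\begin{split}
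Z={}&h(s,a)\big[f(s,a)-\nu(s,a)-\gamma f(s',\pi)\big]\\
&-g(s)+\gamma g(s')+(1-\gamma)\E_0g
\end{split}
\end{equation}
and $Y=Z/(512\nu_m^2T^2)$. The first line of~\eqref{eq:Z} is a weighted Bellman residual. The second has mean zero by~\eqref{eq:flow} and serves only to reduce variance. In particular,
\begin{equation}\label{eq:null}
f=Q^\pi_\nu\quad\Longrightarrow\quad\E Y=0 .
\end{equation}

For a failure probability $\varrho\in(0,1)$, let
\[
\alpha=b_0\,\frac{d\log(2N|\cA|)+\log(1/\varrho)}{N},
\]
where $b_0$ is a large absolute constant. Call $f\in\cF_\nu$ \emph{consistent} with $\pi$ if
\begin{equation}\label{eq:test}
\Eh[Y-3Y^2]\le3\alpha\quad\text{for all }q\in\cQ_\nu,\ G\in\cG .
\end{equation}
Let $\overline{J}_\nu(\pi)$ and $\underline{J}_\nu(\pi)$ be the supremum and infimum of $\E_0f(\cdot,\pi)$ over the critics consistent with $\pi$.

\noindent\textbf{Safety learning and performance maximization.}
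Algorithm~\ref{alg:main} first finds the policies whose upper cost bound meets the budget. Among them it maximizes the lower reward bound. The tolerance $\tau$ is there only because the extrema need not be attained.

\begin{algorithm}[t]
\caption{Pessimistic lexicographic selection}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\mathcal{D}$, $\kappa$, $\varrho$, accuracy $\epsilon$, tolerance $\tau>0$
\STATE \texttt{Phase 1: Cost}
\STATE $\ps\leftarrow$ a minimizer of $\overline{J}_c$ over $\Pi$, to within $\tau$
\STATE $\Pi_1\leftarrow\{\pi\in\Pi:\overline{J}_c(\pi)\le\kappa+\epsilon\}$
\STATE \texttt{Phase 2: Reward}
\STATE $\pp\leftarrow$ a maximizer of $\underline{J}_r$ over $\Pi_1$, to within $\tau$ (or $\ps$ if $\Pi_1=\emptyset$)
\STATE \textbf{Output}: $\ps,\pp$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
Rescaling $\nu$, $f$ and $q$ together leaves $Y$ unchanged, so in the three lemmas we take $r_m=c_m=1$. The first lemma replaces Bellman completeness. It says that four critics can express the value of continuing until the process leaves $I$ and then collecting an arbitrary payoff $v$.

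\begin{lemma}\label{lem:four}
Under Assumption~\ref{as:real}, $I\in\cG$. Moreover, for each $\nu$ and each $v:\cS\to[0,T]$ there is $V:\cS\to[0,T]$ such that $q=\nu+\gamma PV$ belongs to $\cQ_\nu$ and
\[
V(s)=v(s)\ \ (s\notin I),\qquad q(s,\cdot)\equiv V(s)\ \ (s\in I).
\]
\end{lemma}
\begin{proof}
For each $s\notin I$, some difference $Q_j^\pi(s,a)-Q_j^\pi(s,b)$ with $j\in\{r,c\}$ is not identically zero in $\pi$. By Cramer's rule it is a rational function of $\pi$. The product of these finitely many functions is nonzero at some policy $\sigma$ of full support. Thus $I$ is exactly the set where $Q_r^\sigma(s,\cdot)$ and $Q_c^\sigma(s,\cdot)$ are both constant, and $I\in\cG$.

Let $V$ solve $V=v$ off $I$ and $V=(\nu+\gamma PV)(\cdot,\sigma)$ on $I$. These equations define a contraction of $[0,T]^{\cS}$, so $V$ exists and $q$ takes values in $[0,T]$. The function $u=V-q(\cdot,\sigma)$ vanishes on $I$. Hence $u=u_r+u_c$, where $u_j$ vanishes wherever $Q_j^\sigma(s,\cdot)$ is constant. With $P_\sigma$ the state transition matrix of $\sigma$, we have
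\[
V=V_\nu^\sigma+W_r+W_c,\qquad W_j=(\mathrm{Id}-\gamma P_\sigma)^{-1}u_j .
\]

For $t>0$ put
\[
U_j=V_j^\sigma+tW_j,\qquad Q_j=j+\gamma PU_j=Q_j^\sigma+t\gamma PW_j .
\]
Then $U_j-Q_j(\cdot,\sigma)=tu_j$. So where $u_j(s)=0$, the number $U_j(s)$ is an average of $Q_j(s,\cdot)$. At every other state it lies strictly between the minimum and the maximum of $Q_j(s,\cdot)$ when $t=0$, and hence for all small $t$. For such $t$ there is a policy $\pi_j$ with $U_j=Q_j(\cdot,\pi_j)$, which means that $Q_j=Q_j^{\pi_j}$. Therefore
\[
q=Q_\nu^\sigma+t^{-1}\sum_{j\in\{r,c\}}\big(Q_j^{\pi_j}-Q_j^\sigma\big)\in\cQ_\nu .
\]
For $s\in I$ every term is constant in the action, so $q(s,\cdot)\equiv q(s,\sigma)=V(s)$.
\end{proof}

The second lemma is the core of the proof. For the test supplied by Lemma~\ref{lem:four}, the mean of $Z$ is a sum of squares, and these squares bound both quantities that we need.

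\begin{lemma}\label{lem:squares}
Let Assumptions~\ref{as:real} and~\ref{as:cover} hold. For $\pi=\pi^*$ and each $f\in\cF_\nu$, there are $q\in\cQ_\nu$ and $G\in\cG$ such that
\begin{align}
\E Z^2&\le32\,T^2\,\E Z,\label{eq:var}\\
\big(\E_0f(\cdot,\pi^*)-J_\nu^{\pi^*}\big)^2&\le4\,\cC\,T^2\,\E Z.\label{eq:err}
\end{align}
\end{lemma}
\begin{proof}
Take $G=I$, and take $V,q$ from Lemma~\ref{lem:four} with $v=f(\cdot,\pi^*)$. Put $k=v-V$. Unprimed functions are evaluated at $s$ or $(s,a)$, and primed ones at $s'$. By Lemma~\ref{lem:four} and~\eqref{eq:tie},
\[
k=\mathbf{1}_I\,h(\cdot,\pi^*)=\mathbf{1}_I\,h(\cdot,\pi_\beta).
\]
Hence $\E[hk]=\E k^2$ and $g=kV=kq$. Also
\begin{equation}\label{eq:resid}
f-\nu-\gamma Pv=h-\gamma Pk,
\end{equation}
so $\E Z=\E[h(h-\gamma k')]$. Now
\[
2h(h-\gamma k')=(1-\gamma)h^2+\gamma(h-k')^2+h^2-\gamma k'^2 .
\]
By~\eqref{eq:flow}, $\gamma\E k'^2=\E k^2-(1-\gamma)\E_0k^2$. Since $\E h^2-\E k^2=\E(h-k)^2$, we obtain
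\begin{equation}\label{eq:squares}
\begin{split}
2\,\E Z={}&(1-\gamma)\E h^2+\gamma\E(h-k')^2\\
&+\E(h-k)^2+(1-\gamma)\E_0k^2 .
\end{split}
\end{equation}

To prove~\eqref{eq:var}, substitute $f=h+q$, $v'=k'+V'$, $g=kq$ and $g'=k'V'$ in~\eqref{eq:Z}:
\[
\begin{split}
Z={}&h\big((1-\gamma)h-\nu\big)+\gamma(h-k')(h-V')\\
&+(h-k)q+(1-\gamma)\E_0[kV].
\end{split}
\]
Since $|h|,q,V\le T$, the four terms are at most $2|h|$, $2\gamma T|h-k'|$, $T|h-k|$ and $\E_0|k|$ in absolute value. As $T^2(1-\gamma)\ge1$, the second moment of each is at most $4T^2$ times the corresponding term of~\eqref{eq:squares}. Cauchy--Schwarz gives $\E Z^2\le4\cdot4T^2\cdot2\E Z$.

To prove~\eqref{eq:err}, apply~\eqref{eq:flow} for $\pi^*$ to $v$, use~\eqref{eq:resid}, and apply~\eqref{eq:flow} to $k$:
\[
\begin{split}
\E_0v-J_\nu^{\pi^*}&=T\,\E_{\pi^*}[f-\nu-\gamma v']\\
&=T\,\E_{\pi^*}[h-k]+\E_0k .
\end{split}
\]
By Assumption~\ref{as:cover}, the square of this is at most $2\cC T^2\E(h-k)^2+2\E_0k^2$. By~\eqref{eq:squares}, that is at most $4\cC T^2\E Z$.
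\end{proof}

The third lemma passes from the sample to the population. It uses two standard facts.
\begin{itemize}
\item[(F1)] The functions computed by a fixed ReLU architecture with $W\ge2$ parameters and $L$ layers have pseudo-dimension $\cO(WL\log W)$~\cite{bartlett}. Composing with a fixed nondecreasing function does not increase pseudo-dimension~\cite[Thm.~11.3]{anthony}.
\item[(F2)] A class of $[0,1]$-valued functions of pseudo-dimension at most $D$, restricted to $m$ points, has an $\eta$-net in the maximum norm of size at most $(1+m/\eta)^D$~\cite[Thm.~12.2]{anthony}.
\end{itemize}

\begin{lemma}\label{lem:dev}
Under Assumption~\ref{as:real}, with probability at least $1-\varrho$, every choice of $(\nu,\pi,f,q,G)$ satisfies
\begin{equation}\label{eq:dev}
\E Y-8\,\E Y^2-7\alpha\le\Eh[Y-3Y^2]\le\E Y+3\alpha .
\end{equation}
\end{lemma}
\begin{proof}
We have $|Z|\le3T^2$, so $|Y|\le1/2$. Fix $2N$ transitions, which involve at most $4N$ states. Given $\nu$ and the trace of $G$ on these states, $Y$ is an $\cO(|\cA|)$-Lipschitz function of the number $\E_0g/T^2\in[-1,1]$ and of the values of $f/T$, $q/T$ and $\pi$ at these states.

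The trace of $G$ is determined by the indicators of $f_j(s,a)-f_j(s,b)>0$. A softmax actor with logits $z$ is an $\cO(|\cA|)$-Lipschitz function of the numbers $\min\{1,e^{z(s,a)-z(s,b)}\}$: take the minimum over $b$ and divide by the sum over $a$, which is at least $1$. Each of the functions just listed is a nondecreasing function of a linear combination of at most four networks, so its class has pseudo-dimension $\cO(d)$ by (F1). Apply (F2) with $\eta$ of order $1/(N|\cA|^2)$. It follows that on these transitions the statistics $Y$ have a $(1/N)$-net in $[-\frac12,\frac12]^{2N}$ of size at most $M=(2N|\cA|)^{\cO(d)}$.

Let $X$ range over all $\pm Y$ and $\pm Y^2$. This class has such a net of size at most $4M$. Put
\[
\Phi=N\sup_X\big(\Eh X-\E X-\Eh X^2-\E X^2\big).
\]
Let $X_i$ and $\tilde X_i$ be the values of $X$ on $\mathcal{D}$ and on an independent copy, and let $\xi_i$ be independent uniform signs. By Jensen's inequality and symmetry,
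\[
\E e^{\Phi}\le\E\sup_X\exp\sum_{i=1}^N\big[\xi_i(X_i-\tilde X_i)-X_i^2-\tilde X_i^2\big].
\]
Condition on both samples. Passing to the net changes the sum by at most $4$. Each net point contributes at most $1$ on average over the signs, because $\cosh(x-y)\le e^{x^2+y^2}$. Thus $\E e^\Phi\le4e^4M$. For $b_0$ large enough, Markov's inequality gives $\Phi\le N\alpha$ with probability at least $1-\varrho$. On this event,
\begin{align*}
|\Eh Y-\E Y|&\le\Eh Y^2+\E Y^2+\alpha,\\
|\Eh Y^2-\E Y^2|&\le\tfrac14(\Eh Y^2+\E Y^2)+\alpha .
\end{align*}
By the second line, each of $\Eh Y^2$ and $\E Y^2$ is at most $\frac53$ times the other plus $\frac43\alpha$. Inserting this in the first line gives~\eqref{eq:dev}.
\end{proof}

\noindent\textbf{Safety constraint violation bound.}
We return to general $r_m,c_m$. From now on Assumptions~\ref{as:real} and~\ref{as:cover} hold, and
\[
\Delta_\nu=203\,\nu_mT^2\sqrt{\cC\alpha}.
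\]
Up to a factor $\sqrt{\log(2N|\cA|)}$, these are the error terms claimed in~\cite[Thms.~1 and~2]{lexisafe}.

\begin{theorem}\label{thm:safe}
On the event of Lemma~\ref{lem:dev}, for $\nu\in\{r,c\}$,
\begin{gather}
\underline{J}_\nu(\pi)\le J_\nu^\pi\le\overline{J}_\nu(\pi)\qquad(\pi\in\Pi),\label{eq:valid}\\
J_\nu^{\pi^*}-\Delta_\nu\le\underline{J}_\nu(\pi^*)\le\overline{J}_\nu(\pi^*)\le J_\nu^{\pi^*}+\Delta_\nu.\label{eq:tight}
\end{gather}
Consequently $J_c^{\ps}\le\kappa+\Delta_c+\tau$. If $\epsilon\ge\Delta_c$, then $\pi^*\in\Pi_1$ and $J_c^{\pp}\le\kappa+\epsilon$.
\end{theorem}
\begin{proof}
By~\eqref{eq:null} and the upper bound in~\eqref{eq:dev}, $Q_\nu^\pi$ is consistent with $\pi$. This gives~\eqref{eq:valid}.

Let $f$ be consistent with $\pi^*$, and take the test from Lemma~\ref{lem:squares}. Inequality~\eqref{eq:var} says that $\E Y^2\le\E Y/16$. The lower bound in~\eqref{eq:dev} and~\eqref{eq:test} then give $\E Y\le20\alpha$. By~\eqref{eq:err},
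\[
\big(\E_0f(\cdot,\pi^*)-J_\nu^{\pi^*}\big)^2\le4\cdot512\cdot20\,\nu_m^2\cC T^4\alpha\le\Delta_\nu^2,
\]
which proves~\eqref{eq:tight}. In particular $\overline{J}_c(\pi^*)\le\kappa+\Delta_c$. The remaining claims follow from~\eqref{eq:valid} and the definitions of $\ps$ and $\Pi_1$.
\end{proof}

\noindent\textbf{Performance suboptimality bound.}
Since $\pi^*$ survives the first phase, it competes in the second.

\begin{theorem}\label{thm:perf}
If $\epsilon\ge\Delta_c$, then on the event of Lemma~\ref{lem:dev} we have $J_r^{\pi^*}-J_r^{\pp}\le\Delta_r+\tau$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:safe} and the choice of $\pp$,
\[
J_r^{\pp}\ge\underline{J}_r(\pp)\ge\underline{J}_r(\pi^*)-\tau\ge J_r^{\pi^*}-\Delta_r-\tau.\qedhere
\]
\end{proof}

\noindent\textbf{Sample complexity bound.}
It remains to solve for $N$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:real} and~\ref{as:cover} hold, and run Algorithm~\ref{alg:main} with $\tau=\epsilon/2$. A dataset of size
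\[
N=\tilde{\cO}\Big(\frac{T^4\,\cC\,d_\theta L}{\epsilon^2}\max\{c_m^2,r_m^2\}\Big)
\]
ensures that, with probability at least $1-\varrho$,
\[
\max\{J_c^{\ps},J_c^{\pp}\}\le\kappa+\epsilon,\qquad J_r^{\pi^*}-J_r^{\pp}\le\epsilon .
\]
In particular, the size~\eqref{eq:rate} suffices. The hidden factors are polylogarithmic in $T$, $\cC$, $d_\theta$, $L$, $|\cA|$, $r_m/\epsilon$, $c_m/\epsilon$ and $1/\varrho$.
\end{theorem}
\begin{proof}
For such $N$ we have $\Delta_c,\Delta_r\le\epsilon/2$. Apply Lemma~\ref{lem:dev} and Theorems~\ref{thm:safe} and~\ref{thm:perf}.
\end{proof}

Both guarantees hold for the single policy $\pp$. The argument in~\cite{lexisafe} addresses the cost of $\ps$ only.

\subsection{Generalization to Multiple Costs}
Suppose that~\eqref{eq:problem} has costs $c_1,\dots,c_{K-1}$ with values in $[0,c_m]$ and budgets $\kappa_j$, and that Assumptions~\ref{as:real} and~\ref{as:cover} hold with one critic class per signal. Define $I$ and $\cG$ using all $K$ signals, and let $\cQ_\nu$ use two critics per signal. Starting from $\Pi_0=\Pi$, phase $j$ keeps
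\[
\Pi_j=\{\pi\in\Pi_{j-1}:\overline{J}_{c_j}(\pi)\le\kappa_j+\epsilon\}.
\]
The last phase maximizes $\underline{J}_r$ over $\Pi_{K-1}$ to within $\epsilon/2$. In the definition of $\alpha$, replace $d$ by $Kd_\theta L\log(Kd_\theta)$.

\begin{corollary}
With $N=\tilde{\cO}(KT^4\cC d_\theta L\max\{c_m^2,r_m^2\}/\epsilon^2)$ samples and probability at least $1-\varrho$, the output exceeds no budget by more than $\epsilon$ and has return at least $J_r^{\pi^*}-\epsilon$.
\end{corollary}
\begin{proof}
In Lemma~\ref{lem:four}, split $u$ into $K$ parts. Lemma~\ref{lem:squares} is unchanged. In Lemma~\ref{lem:dev}, $q$ now involves $2K$ networks and $G$ involves $K$, which accounts for the new value of $d$. Hence~\eqref{eq:valid} and~\eqref{eq:tight} hold for every signal, with $\Delta_\nu\le\epsilon/2$. So $\pi^*$ lies in every $\Pi_j$, and we conclude as in Theorems~\ref{thm:safe} and~\ref{thm:perf}.
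\end{proof}

This gives the rate of~\cite[Cor.~1]{lexisafe} when $r_m\le c_m$. Otherwise it can be larger by a factor of at most $K$, since that corollary attaches $K$ to the cost term only.

\noindent\textbf{Limitations.}
Theorem~\ref{thm:main} concerns Algorithm~\ref{alg:main} and gives no guarantee for the LexiSafe updates. Algorithm~\ref{alg:main} optimizes globally over networks and, unlike LexiSafe, uses $d_0$. Its actor class must contain an optimum satisfying~\eqref{eq:tie}. Its output is guaranteed to meet the KL constraint only if $\Pi$ is restricted to policies that do; the cost and reward guarantees need no such restriction. Finally, Lemma~\ref{lem:four} divides by a small number $t$, so it relies on exact realizability, as assumed in~\cite{lexisafe}.

\section{Conclusions}
The sample complexity stated for LexiSafe fails for its advantage-weighted policies, but a pessimistic lexicographic learner attains it. Realizability for all policies places the required test function in the span of four critics. The flow identity of the behavior policy then turns the mean of that test into a sum of squares, which controls both the noise and the error in the return. We do not know whether an efficient algorithm attains the same rate under these assumptions.

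\end{document}
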